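# Which Masks Are Enough? Flows, Cuts and Resistance in Masked Diffusion Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Progressive unmasking (PUMA) trains a masked diffusion model on the masks that its inference policy visits. We ask which masks must be trained when inference may be any algorithm. We treat the training weights of each length-$L$ sequence as a network on its masks.

Our first result is a max-flow min-cut theorem. The largest $\kappa$ for which some decoder always satisfies $\kappa\cdot\mathrm{KL}(\text{data}\,\|\,\text{output})\le\text{excess loss}$ is the minimum cut of these networks. This rate is attained on every vocabulary, using an extra prediction target when masks depend on the data. The converse holds against all decoders, provided the masking rule sees tokens only through sufficiently large classes.

Our second result needs neither an extra target nor a large vocabulary. For any forward process satisfying PUMA's non-leaking condition, the training weights define a random walk that unmasks and remasks. If the networks have effective resistance at most $R$, the walk turns excess loss $\mathcal E$ into total variation error $\tilde O(\sqrt{R\mathcal E})$. In the worst case, no decoder improves the factor $R$ by more than logarithms.

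It therefore suffices that each sequence has a trained order in hindsight. We give a process for which the walk, with exact trained predictions, approximately samples every distribution in $\tilde O(L^2)$ expected moves. On uniform data, every unmasking policy leaves the trained predictions of this process with probability $1-e^{-\Omega(L)}$.

## 1 Introduction

Masked diffusion models (MDMs) learn to predict a hidden token from any set of visible ones. They generate by revealing tokens in an order chosen at inference time (Sahoo et al., 2024; Shi et al., 2024). Standard training spreads its effort over exponentially many masks, and some of the resulting prediction problems appear computationally hard (Kim et al., 2025).

Kim et al. (2026) respond with PUMA, which runs the inference policy on a training sequence and trains on the states it meets. They show that these states have the same law as under idealized inference. They also show that the loss keeps its minimizer whenever the probability of a mask ignores the tokens it hides. They propose the forward process as a new object of design.

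Preserving the minimizer ensures that the trained predictions have the right targets. It does not ensure that those predictions suffice for generation. Following a policy is one way to make them suffice, but a decoder could also remask, search or run a Markov chain. This leaves a basic question:

> **On which masks must a model be trained so that small loss guarantees correct generation?**

In this work we answer it through two quantities attached to the training weights of a single sequence.

**Minimum cut.** The cut determines how much generation error a given excess loss can hide (Theorem 1). For data-dependent masks, attaining the bound uses an extra target that predicts the decoder's next move. The matching converse assumes large token classes and rests on secret sharing. Among non-leaking processes of a given total weight, the worst-case cut is maximized exactly by teacher-forced chains scored on the revealed token (Corollary 2).

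**Effective resistance.** For non-leaking processes with the ordinary loss, resistance bounds the time and error of one explicit decoder, on every vocabulary (Theorem 4). PUMA builds the training distribution from the decoder, and this result builds the decoder from the training distribution. The decoder can succeed when no policy stays on the trained predictions (Proposition 5). Resistance cannot be replaced here by the cut (Proposition 6).

## 2 Preliminaries

**Notation.** The vocabulary $\mathcal V$ is finite, $|\mathcal V|\ge2$, and $p$ is a distribution on $\mathcal V^L$. The *state* $x_S$ shows the tokens of $x$ at positions $S\subseteq[L]$ and the mask token $\mathbf m$ elsewhere. The fully masked state is $o$. For a state $z$, let $p(z)$ be the probability that a sample agrees with its visible tokens, and let $p^i(\cdot\mid z)$ be the posterior of token $i$. We write $z^{i\leftarrow v}$ for $z$ with entry $i$ replaced by $v$, and $S+i$ for $S\cup\{i\}$. Logarithms are natural.

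**Forward processes.** A *prediction* is a pair $(S,i)$ with $i\notin S$. A forward process and its loss weighting assign to each prediction an expected weight $w_x(S,i)\ge0$ on the sequence $x$. The *standard loss* and its excess are

$$
\mathcal L_p(f)=\mathbb E_{x\sim p}\sum_{S,i}w_x(S,i)\,\bigl[-\log f^i(x^i\mid x_S)\bigr],
\qquad
\mathcal E_p(f)=\mathcal L_p(f)-\min_{f'}\mathcal L_p(f').
$$

The denoiser $f$ is arbitrary, and its predictions need not come from one joint distribution. Put $|w_x|=\sum_{S,i}w_x(S,i)$. Both autoregressive and vanilla MDM training have $|w_x|=L$.

A process is *oblivious* if $w_x$ does not depend on $x$. It is *non-leaking* if $w_x(S,i)=w(x_S,i)$. Every process satisfying equation (2) of Kim et al. (2026) is non-leaking. For non-leaking processes,

$$
\mathcal E_p(f)=\sum_{z,i}w(z,i)\,p(z)\,\mathrm{KL}\bigl(p^i(\cdot\mid z)\,\|\,f^i(\cdot\mid z)\bigr). \tag{1}
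$$

**Policies.** A policy looks at the current state and selects one masked position, possibly at random. It never remasks. Its *teacher-forced chain* on $x$ fills each selected position with the token of $x$.

**Decoders.** A decoder is any map from denoisers $f$ to distributions $q_f$ on $\mathcal V^L\cup\{\bot\}$, where $\bot$ means failure. It knows $w$ but not $p$, and it may use unlimited computation. A loss *has rate $\kappa$* if some decoder satisfies

$$
\kappa\,\mathrm{KL}(p\,\|\,q_f)\le\mathcal E_p(f)\qquad\text{for all }p\text{ and }f. \tag{2}
$$

### 2.1 Prior work on what masked losses determine

Koehler et al. (2023) and Li et al. (2024) bound the error in the joint distribution through mixing constants that depend on the distribution. The closest distribution-free result is due to Cai and Shi (2026). For oblivious masks, mutually consistent predictions and a joint loss on the whole masked block, they show that uniform KL control holds exactly when the fully masked state has positive probability. In our language, that criterion comes from one particular cut, the family of nonempty sets. We treat per-token losses, inconsistent denoisers and data-dependent masks. Gelman and Speed (1993) study the related problem of specifying a positive distribution by conditionals.

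The non-leaking condition is Rubin's (1976) *missing at random*. Teacher-forced chains are the sequential mechanisms of Robins and Gill (1997), who show that not every missing-at-random mechanism is sequential. Orders that depend on the clean sequence are used by Wang et al. (2025) and Asano et al. (2026), who train a model to choose positions.

Our tools are classical. Averaging sequence-dependent routes into a Markov chain goes back to Derman and Strauch (1966), and it underlies discrete flow matching (Gat et al., 2024). Our walk adapts the backtracking chain of Sinclair and Jerrum (1989), which Rohatgi et al. (2025) use on a prefix tree with a learned value function. Here the walk is driven by the training weights, and its error is bounded by the training loss.

## 3 Which masks are enough

Section 3.1 proves the min-cut theorem. Sections 3.2 and 3.3 show what the standard loss achieves for data-dependent masks. Proofs are in Appendix A.

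### 3.1 The min-cut theorem

**Routes.** A *route* is a sequence $\emptyset=S_0,S_1,\dots,S_T=[L]$ with positions $i_t\notin S_t$ such that $S_{t+1}\subseteq S_t+i_t$. Each step makes the prediction $(S_t,i_t)$ and may then remask. A route that never remasks is an *order*.

**Cuts.** A *cut* is a family $\mathcal A$ of subsets of $[L]$ that is closed under supersets, contains $[L]$ and omits $\emptyset$. Define

$$
w_x(\mathcal A)=\sum_{S\notin\mathcal A,\;S+i\in\mathcal A}w_x(S,i),
\qquad
\kappa_x=\min_{\mathcal A}w_x(\mathcal A),
\qquad
\kappa^*=\min_x\kappa_x .
$$

By Lemma 7 below, $\kappa_x>0$ exactly when some route uses only predictions that are trained on $x$.

**Classes and extra targets.** Partition $\mathcal V$ into *classes* so that $w_x$ depends only on the classes of the tokens of $x$. Singleton classes always work, and an oblivious process needs only one class.

An *augmented loss* attaches to each prediction a label $y$ from a finite set. The law of $y$ may depend on $S$, $i$ and the classes of $x$. The network outputs a joint distribution $F(i,y,v\mid z)$ and pays $-\log F(i,y,x^i\mid x_S)$, with the same weights $w_x(S,i)$. Excess loss and rate are defined as before.

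**Intuition.** A cut is an access structure in the sense of secret sharing. We can hide one bit in the data so that sets in $\mathcal A$ reveal it and all other sets are independent of it. Only predictions crossing the cut then carry information about that bit. Conversely, if all cuts are heavy, the weights support a flow of routes that a decoder can follow.

**Theorem 1 (Max-flow min-cut).** *Let $w$ be any forward process.*

*(a) On every vocabulary, some augmented loss has rate $\kappa^*$. If $w$ is oblivious, the standard loss has rate $\kappa^*$. In both cases the decoder follows a single random route.*

*(b) Suppose each sequence is trained with at most $M\ge1$ distinct visible sets, and every class has at least $2^M$ tokens. Then neither the standard loss nor any augmented loss has a rate above $\kappa^*$. If $\kappa^*=0$, two distributions with disjoint supports share a minimizer.*

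For familiar processes, much smaller vocabularies suffice.

**Corollary 2.**

*(a) Suppose $w_x(S,i)$ depends only on $|S|$, and $|\mathcal V|\ge2L$. Let $W_j$ be the total weight of predictions with $|S|=j$. The best rate is $\min_{0\le j<L}W_j$.*

*(b) Fix a deterministic policy. Give every masked position along its teacher-forced chain the weight $1/(L-|S|)$, as in PUMA's loss with one token per step. On every vocabulary, the best rate of the standard loss is $1/L$.*

*(c) Let $w$ be non-leaking with $|w_x|\le L$ for all $x$. Then $\kappa^*\le1$. Equality holds if and only if, for some policy, $w_x(S,i)$ is the probability that its teacher-forced chain on $x$ makes the prediction $(S,i)$.*

### 3.2 Identification without extra targets

Routes may differ between sequences, and the correct next step may depend on hidden tokens. The extra target in Theorem 1 tells the decoder where to go. With exact predictions, the data distribution is determined even without it.

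**Theorem 3 (Identification).** *Let $w$ be non-leaking, on any vocabulary. Suppose $\kappa_x>0$ for every $x$ in the support of $p$. If one denoiser minimizes the standard loss under both $p$ and $q$, then $q=p$.*

Under the class-size assumption of Theorem 1(b), a non-leaking process therefore identifies every distribution if and only if every sequence has a trained route.

### 3.3 A decoder for every non-leaking process

To tolerate errors under the standard loss, we use a second quantity. Regard $w_x(S,i)$ as the conductance of an undirected edge between $S$ and $S+i$. The *effective resistance* $R_x$ between $\emptyset$ and $[L]$ is the least constant such that

$$
\bigl(g([L])-g(\emptyset)\bigr)^2\le R_x\sum_{S,i}w_x(S,i)\bigl(g(S+i)-g(S)\bigr)^2 \tag{3}
$$

for all real functions $g$ (Lyons and Peres, 2016). It is infinite if there is no such constant.

Suppose a random order, chosen with full knowledge of $x$, makes each prediction with probability at most $w_x(S,i)/\kappa$. Cauchy–Schwarz along that order gives

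$$
R_x\le L/\kappa. \tag{4}
$$

**Intuition.** The decoder cannot see the sequence, so it may take a step that leads nowhere. We let it undo each step with the same weight with which the step is taken. With exact posteriors, the resulting walk is reversible. Its network is the $p$-weighted sum of the individual networks, so it inherits their resistance bounds.

> **Algorithm 1: Walk on the training weights**
>
> *Require:* non-leaking weights $w$, denoiser $f$, and parameters $R,k$.
>
> 1. Set $z\leftarrow o$.
> 2. Choose one action with probability proportional to its weight:
>    - **Reveal** a masked position $i$, with weight $w(z,i)$. Draw its token from $f^i(\cdot\mid z)$.
>    - **Remask** a visible position $j$, with weight $w(z^{j\leftarrow\mathbf m},j)$.
>    - If $z$ is complete, record a **checkpoint**, with weight $1/R$. Leave $z$ unchanged.
> 3. Repeat step 2, and output $z$ at the $k$-th checkpoint.

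A *move* is a reveal or a remask. It uses $L$ values of $w$ and at most one network call.

**Theorem 4 (Aligned decoding).** *Let $w$ be non-leaking, on any vocabulary. Suppose*

$$
\mathbb E_{x\sim p}|w_x|\le W,\qquad \Pr_{x\sim p}[R_x>R]\le\delta\le\tfrac12 .
$$

*For $\varepsilon\in(0,1)$, run Algorithm 1 with $k=\lceil2\log(2/\varepsilon)\rceil$, and output $\bot$ if it needs more than $8kRW/\varepsilon$ moves. For every denoiser $f$,*

$$
\mathrm{TV}(p,q_f)\le2\varepsilon+2\sqrt\delta+\sqrt{2kR\,\mathcal E_p(f)}.
$$

*With exact posteriors, the expected number of moves is at most $8kRW$. The expected number of requests for position $i$ at state $z$ is at most $4kR\,w(z,i)p(z)$.*

The last statement is the counterpart of PUMA's marginal agreement: the frequency of each inference query is bounded by a fixed multiple of its training weight. The theorem holds for every pair $(w,f)$, so $w$ may be computed from a frozen copy of $f$.

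## 4 Separations and limits

### 4.1 Generation without a policy

Theorem 4 covers processes that no policy can follow. This happens in a small explicit example, and also when vanilla training is thinned at random.

**Proposition 5.**

*(a) For $\mathcal V=\{0,1\}$ and $L$ divisible by $3$, there is a non-leaking process with $|w_x|\le4L$ and $R_x\le L$ for every $x$. On uniform data, the teacher-forced chain of any policy makes only trained predictions with probability at most $(3/4)^{L/3}$.*

*(b) Start from the vanilla MDM weights. Keep each pair $(z,i)$ independently with probability $L^{-1/4}$, and give the others weight zero. For each fixed $p$, with probability $1-e^{-\Omega(L^{1/4})}$, Theorem 4 applies with*

$$
W=L,\qquad R=18L^3,\qquad\delta=e^{-\Omega(L^{1/4})}.
$$

*If $p$ is uniform and $|\mathcal V|\ge L^4$, the best policy for the realized weights makes only trained predictions with probability at most $3L^{-1/4}$, on average over the thinning.*

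### 4.2 Resistance cannot be replaced by the cut

On sequences with $\kappa_x\ge1$, the proof of Theorem 1(a) gives $\mathrm{KL}\le\mathcal E$ for the augmented loss. The standard loss can be much weaker.

**Proposition 6.** *Let $\mathcal V=\{0,1\}$, with $L$ divisible by $8$. In each case below there are a non-leaking process, a denoiser $f$, and distributions $p_0,p_1$ with disjoint supports. On both supports, $|w_x|\le3L$ and $\kappa_x\ge1$.*

*(a) On both supports $R_x\le L$, and both excess losses are at most $8\log L/L$.*

*(b) Both excess losses are at most $4\cdot2^{-L/16}$.*

*In each case, every decoder has total variation error at least $1/2$ on $p_0$ or on $p_1$.*

Part (a) shows that the factor $R$ in the error bound of Theorem 4 is tight up to logarithms. In part (b), the routes remask along untrained edges. Theorem 3 still identifies the data there, but only at exponentially high precision.

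## 5 Discussion

**Evidence lower bounds.** Kim et al. (2026) ask whether likelihood bounds remain reliable under PUMA. Inequality (2) says that $\mathcal L_p/\kappa$ bounds the decoder's cross-entropy, up to a constant that does not depend on the network. By Corollary 2(b), PUMA's own loss with a deterministic policy can understate the KL error by a factor $L$, whatever decoder is used. Putting unit weight on the revealed token restores rate $1$.

**Posterior collapse.** Their sample-complexity example hides a parameter in a noisy sum of all tokens. This is a noisy secret-sharing scheme for the cut $\{[L]\}$, and it suggested Theorem 1(b). They compare against a fixed masking probability $t$, for which

$$
W_j=L\binom{L-1}{j}(1-t)^jt^{L-1-j}.
$$

The minimum over $j$ is exponentially small. Averaging over uniform $t$ gives $W_j=1$ for every $j$, so this obstruction comes from fixing the masking probability.

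**Vocabulary size.** The last conclusion of Theorem 1(b) needs some size assumption. Train obliviously on every prediction except those crossing a cut $\mathcal A$, and suppose $p\ne q$ share a minimizer. By induction on $|S|$, their marginals agree on every $S\notin\mathcal A$. For $S\in\mathcal A$, all later predictions are trained, so $p-q$ has one sign on the completions of each $x_S$.

The normalized positive and negative parts of $p-q$ thus share a bit perfectly according to $\mathcal A$, with shares in $\mathcal V$. Csirmaz (1997) gives access structures on $L$ parties for which every perfect scheme has a share $\Omega(L/\log L)$ times as long as the secret. For those cuts and smaller vocabularies, the loss identifies every distribution although no trained route exists.

## 6 Conclusion

**Limitation.** Our results convert training loss into generation error. They do not say which predictions a network learns quickly. For data-dependent masks under the standard loss, we give an upper bound and worst-case examples, but no exact rate for each process. Algorithm 1 must be able to evaluate the weights, and we do not show that its move count is optimal. The labels in Theorem 1(a) require a flow, which may be costly to compute when there are many masks.

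**Broader perspective.** Teacher forcing is the most economical non-leaking way to cross every cut, but it is only one of many ways. A designer may drop predictions by any rule that depends on the visible state and the position. As long as typical sequences keep a small resistance, the remaining loss controls generation through Algorithm 1.

## A Theory

We use two standard facts.

**Path divergence.** Consider two Markov chains with the same start and stopping rule, where the first stops in finite expected time. The KL divergence between their outputs is at most the expected sum, along the first chain, of the divergences between their step distributions. This follows from the chain rule and data processing.

**Two hypotheses.** If $p_0,p_1$ have disjoint supports, then every $q$ satisfies

$$
\tfrac12\sum_{\theta}\mathrm{KL}(p_\theta\,\|\,q)\ge\log2,
\qquad
\max_\theta\mathrm{TV}(p_\theta,q)\ge\tfrac12. \tag{5}
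$$

Both hold because the masses that $q$ gives to the two supports sum to at most one.

### A.1 Proof of Theorem 1

**Lemma 7.** *For $\kappa>0$, we have $\kappa_x\ge\kappa$ if and only if some finitely supported random route makes each prediction $(S,i)$ at most $w_x(S,i)/\kappa$ times in expectation.*

*Proof.* Form a directed network on the subsets of $[L]$, with source $\emptyset$ and sink $[L]$. Give the arc $S\to S+i$ capacity $w_x(S,i)$. Give every arc from a set to a proper subset infinite capacity.

The sink sides of finite capacity are exactly our cuts $\mathcal A$, and their capacities are $w_x(\mathcal A)$. By the max-flow min-cut theorem (Ford and Fulkerson, 1956), $\kappa_x\ge\kappa$ gives a flow of value $\kappa$. Decompose it into paths, discard cycles, merge consecutive downward arcs, and divide by $\kappa$. This is the required random route. Conversely, every route crosses every cut. ∎

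**Part (a), oblivious processes.** Assume $\kappa^*>0$. Draw a route from Lemma 7 with $\kappa=\kappa^*$, and follow it, sampling tokens from $f$. If the tokens were sampled from the true posteriors, the state at step $t$ would have the law of $X_{S_t}$ for $X\sim p$, by induction. The output would then have law $p$. Path divergence and (1) give

$$
\mathrm{KL}(p\,\|\,q_f)\le\sum_{S,i}\frac{w(S,i)}{\kappa^*}\,
\mathbb E\,\mathrm{KL}\bigl(p^i(\cdot\mid X_S)\,\|\,f^i(\cdot\mid X_S)\bigr)
=\frac{\mathcal E_p(f)}{\kappa^*}.
$$

**Part (a), general processes.** Fix $\kappa>0$. We prove (2) for every $p$ supported on $\{x:\kappa_x\ge\kappa\}$.

For each such $x$, choose a random route from Lemma 7 as a function of $w_x$. Let $u_x(S,i,S')$ be its expected number of steps that predict $(S,i)$ and move to $S'$. Attach the label $y=S'$ with probability

$$
\kappa\,u_x(S,i,S')/w_x(S,i).
$$

In all remaining cases, attach the label *skip*.

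At state $z$, the decoder draws an action $a=(i,S',v)$ from $F(\cdot\mid z)$, conditioned on the label not being *skip*. It reveals $v$ at position $i$ and masks everything outside $S'$. It stops at a complete sequence. An undefined or illegal step, or a run that never stops, counts as $\bot$.

For a state $z$ with visible set $S$, define

$$
\mu(z,a)=\sum_{x:\,x_S=z,\;x^i=v}p(x)\,u_x(S,i,S'),
\qquad
\mu(z)=\sum_a\mu(z,a).
$$

These are the expected counts when we draw $x\sim p$ and follow its route using its own tokens. Where $\mu(z)>0$, put $\pi(a\mid z)=\mu(z,a)/\mu(z)$.

Let $\Pi$ be the transition matrix of $\pi$, restricted to incomplete states with $\mu(z)>0$. Counting arrivals gives $\mu=\mathbf 1_o+\mu\Pi$. From each of these states, some route reaches a complete sequence through actions of positive $\pi$-probability. Hence $\Pi^t\to0$, and $\mu=\mathbf 1_o(I-\Pi)^{-1}$.

So $\mu$ is also the expected visit count of the Markov chain $\pi$. The total flow of $\mu$ into a complete sequence $x$ is $p(x)$, so this chain outputs $p$.

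The total training weight of the target $a$ at $z$ is $\kappa\mu(z,a)$. The excess loss is a weighted sum of divergences between the target laws and $F$. Apply the chain rule to the event that the label is *skip*, and drop the other nonnegative terms. This gives

$$
\mathcal E_p(F)\ge\kappa\sum_z\mu(z)\,
\mathrm{KL}\bigl(\pi(\cdot\mid z)\,\|\,F(\cdot\mid z,\ y\ne\text{skip})\bigr)
\ge\kappa\,\mathrm{KL}(p\,\|\,q_F).
$$

The last step is path divergence.

**Part (b).** Choose $x^*$ and a cut $\mathcal A$ with $w_{x^*}(\mathcal A)=\kappa^*$. Let $T_1,\dots,T_m$ be the members of $\mathcal A$ that occur as trained visible sets for $x^*$. If there are none, take $m=1$ and $T_1=[L]$. In either case $m\le M$.

Let $\mathcal B\subseteq\mathcal A$ consist of the supersets of the $T_j$. Every trained prediction crossing $\mathcal B$ also crosses $\mathcal A$, because a trained visible set in $\mathcal A$ lies in $\mathcal B$. By minimality, $w_{x^*}(\mathcal B)=\kappa^*$.

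We use the standard scheme for a general access structure (Ito et al., 1987; Benaloh and Leichter, 1988). Fix a bit $\theta$. Independently for each $j$, give the positions of $T_j$ uniform bits conditioned to have parity $\theta$. Position $i$ receives at most $M$ bits. Encode them injectively as a token in the class of the $i$-th token of $x^*$. Call the resulting law $p_\theta$.

A set outside $\mathcal B$ sees only independent uniform bits, while a set in $\mathcal B$ determines $\theta$. For uniform $\theta$, therefore,

$$
I(\theta;X_S)=\mathbf 1\{S\in\mathcal B\}\log2 .
$$

Let the network minimize the loss for $(p_0+p_1)/2$. All sequences in the two supports have the same classes. The weights, position laws and label laws are therefore common to them, and only the token predictions contribute to the excess loss. Its average over $\theta$ is

$$
\sum_{S,i}w_{x^*}(S,i)\,I(\theta;X^i\mid X_S)
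=\sum_{S,i}w_{x^*}(S,i)\bigl[I(\theta;X_{S+i})-I(\theta;X_S)\bigr]
=\kappa^*\log2 .
$$

Averaging (2) over $\theta$ and using (5) gives $\kappa\le\kappa^*$. If $\kappa^*=0$, both excess losses vanish. ∎

### A.2 Proof of Corollary 2

**(a)** A uniformly random order makes one uniformly distributed prediction at each level. Lemma 7 gives $\kappa^*\ge\min_jW_j$, and Theorem 1(a) attains this rate.

The cut $\{S:|S|>j\}$ has weight $W_j$. Take a field whose size is a power of two in $(L,2L]$. Evaluate a uniform polynomial of degree at most $j$ with constant term $\theta$ at $L$ distinct nonzero points (Shamir, 1979). Any $j$ values are independent of $\theta$, and any $j+1$ determine it. The calculation in Theorem 1(b) bounds the rate by $W_j$.

**(b)** Each prediction made by the policy has weight at least $1/L$. Decoding with that policy therefore has rate $1/L$, by path divergence.

For the converse, take two point masses that differ only at the first position selected, and let $f$ be the posterior of their equal mixture. The only trained prediction with positive excess loss is that position at $o$. Both excess losses equal $(\log2)/L$, and (5) applies.

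**(c)** Assume $\kappa^*>0$. Every route has $T\ge L$ steps, so Lemma 7 gives

$$
L\le\mathbb E\,T\le|w_x|/\kappa^*\le L/\kappa^* .
$$

If $\kappa^*=1$, equality holds throughout. The route is then an order, and it makes each prediction with probability exactly $w_x(S,i)$. Hence $\sum_iw(o,i)=1$, and every other incomplete state satisfies

$$
\sum_{i\text{ masked}}w(z,i)=\sum_{j\text{ visible}}w(z^{j\leftarrow\mathbf m},j).
$$

Let the policy select $i$ at $z$ with probability proportional to $w(z,i)$. By induction on the number of visible tokens, its chain has the stated probabilities. Conversely, a teacher-forced chain is a random order, so Lemma 7 gives $\kappa_x\ge1$ for every $x$. ∎

### A.3 Proof of Theorem 3

Let $f$ be the common minimizer. By (1), whenever $w(z,i)>0$,

$$
p(z^{i\leftarrow v})=f^i(v\mid z)\,p(z).
$$

The same identity holds for $q$. It also holds trivially at states of probability zero.

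Let $x$ minimize $q(x)/p(x)$ over the support of $p$, and call the minimum $c$. The measure $d=q-cp$ is nonnegative, vanishes at $x$, and satisfies the same identities.

Follow a trained route of $x$ backwards, and suppose $d(x_{S_{t+1}})=0$. The state $x_{S_t+i_t}$ describes a smaller event, so

$$
0=d(x_{S_t+i_t})=f^{i_t}(x^{i_t}\mid x_{S_t})\,d(x_{S_t}).
$$

The first factor is positive because $p(x)>0$. Thus $d(x_{S_t})=0$. By induction $d(o)=0$, so $d=0$ and $q=p$. ∎

### A.4 Proof of Theorem 4

We first analyze the *ideal walk*, which uses exact posteriors and has no cap on its moves.

**Step 1: The electrical network.** The vertices are the states with $p(z)>0$. Join $z$ to $z'=z^{i\leftarrow v}$ with conductance $w(z,i)p(z')$. Give each complete sequence $x$ an exit of conductance $p(x)/R$, representing a checkpoint. Dividing the conductances at $z$ by $p(z)$ gives the weights of Algorithm 1. The ideal walk is therefore the random walk on this network.

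The Dirichlet form of the internal edges is

$$
\mathcal D(h,g)=\mathbb E_{x\sim p}\sum_{S,i}w(x_S,i)
\bigl(h(x_{S+i})-h(x_S)\bigr)\bigl(g(x_{S+i})-g(x_S)\bigr).
$$

Write $\mathcal D(g)=\mathcal D(g,g)$ and $G=\{x:R_x\le R\}$. Averaging (3) gives

$$
\mathbb E_p\bigl[(g(x)-g(o))^2\,\mathbf 1_G(x)\bigr]\le R\,\mathcal D(g). \tag{6}
$$

The connected component of $o$ contains every $x\in G$ with $p(x)>0$. It therefore has an exit, and each checkpoint is reached in finite expected time.

**Step 2: Visit counts.** Phase $j$ is the part of the walk that ends at checkpoint $j$, starting from the previous checkpoint or from $o$. Let $\nu_j$ be its starting law and $N_j(z)$ its expected number of visits to $z$. Let $C(z)$ be the total conductance at $z$, including any exit. Put

$$
h_j(z)=\frac{N_j(z)}{R\,C(z)},
$$

with $h_j=0$ outside the component of $o$.

In phase $j$, an edge or exit of conductance $c$ is taken from $z$ exactly $R\,c\,h_j(z)$ times in expectation. The phase therefore ends at $x$ with probability $p(x)h_j(x)$. In particular, $\mathbb E_ph_j=1$ and $\nu_{j+1}=h_jp$.

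At each state, expected departures minus expected arrivals equal the starting mass. Multiplying this identity by $g(z)$ and summing gives

$$
R\,\mathcal D(h_j,g)+\mathbb E_p[h_jg]=\sum_z\nu_j(z)g(z). \tag{7}
$$

**Step 3: $h_j\le4$ everywhere.** Put $a=h_1(o)$. Taking $g=h_1$ in (7) and using (6),

$$
a=R\,\mathcal D(h_1)+\mathbb E_ph_1^2
\ge\mathbb E_p\bigl[\bigl((h_1-a)^2+h_1^2\bigr)\mathbf 1_G\bigr]
\ge\frac{a^2}{2}\,p(G)\ge\frac{a^2}{4}.
$$

Hence $a\le4$.

Now take $g=(h_j-4)_+$, which satisfies $\mathcal D(h_j,g)\ge\mathcal D(g)$. The right side of (7) is at most $4\,\mathbb E_pg$. For $j=1$ it is zero, and for $j>1$ this follows by induction from $h_{j-1}\le4$. Therefore

$$
R\,\mathcal D(g)+\mathbb E_pg^2\le0 .
$$

So $g$ is constant on the component of $o$ and vanishes on its complete sequences. Thus $g=0$.

Over $k$ phases, position $i$ is consequently requested at $z$ at most $4kR\,w(z,i)p(z)$ times in expectation. The internal conductances sum to $\mathbb E_p|w_x|\le W$, and each edge has two directions. The expected number of moves is thus at most $8kRW$.

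**Step 4: Convergence.** Let $V_j=\mathrm{Var}_p(h_j)$. Since $0\le h_1\le4$ and $\mathbb E_ph_1=1$, we have $V_1\le3$. Taking $g=h_{j+1}-1$ in (7) for phase $j+1$ gives

$$
R\,\mathcal D(h_{j+1})+V_{j+1}=\mathrm{Cov}_p(h_j,h_{j+1})\le\tfrac12(V_j+V_{j+1}).
$$

By (6) and Step 3,

$$
V_{j+1}\le\mathbb E_p\bigl(h_{j+1}-h_{j+1}(o)\bigr)^2\le R\,\mathcal D(h_{j+1})+16\delta .
$$

Together these give $3V_{j+1}\le V_j+32\delta$, so $V_k\le9\cdot3^{-k}+16\delta$. The ideal output $h_kp$ therefore satisfies

$$
\mathrm{TV}(p,h_kp)\le\tfrac12\sqrt{V_k}\le\varepsilon+2\sqrt\delta .
$$

**Step 5: The cap and the learned denoiser.** By Markov's inequality, the cap changes the ideal output with probability at most $\varepsilon$.

The ideal and learned walks differ only in the laws of the revealed tokens. By path divergence, Step 3 and (1), the KL divergence between their capped outputs is at most $4kR\,\mathcal E_p(f)$. Pinsker's inequality bounds their total variation distance by $\sqrt{2kR\,\mathcal E_p(f)}$. Adding the three errors proves the theorem. ∎

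### A.5 Proof of Proposition 5

**(a)** Split the sequence into blocks of three bits. A prediction is trained only when all earlier blocks are visible and all later blocks are masked. Within the current block, give weight one to every prediction with at most one visible bit. With two visible bits, give weight one exactly at the patterns

$$
10\mathbf m,\qquad\mathbf m10,\qquad0\mathbf m1,\qquad00\mathbf m,\qquad11\mathbf m .
$$

The first three come from the classical subcube partition that no decision tree produces.

Every three-bit string matches one or two of these patterns. Each block thus has weight at most $3+6+2=11$, and every sequence has an order with unit weights. Hence $|w_x|\le4L$, and (4) gives $R_x\le L$.

The strings $010$, $011$ and $000$ must be completed at the first, second and third position, respectively. Whichever position a policy reveals first, it fails on one of them. Failure is determined by two visible bits, so it occurs on at least two of the eight strings. This holds conditionally on the earlier blocks and on the policy's randomness. The bound $(3/4)^{L/3}$ follows.

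**(b)** Put $\rho=L^{-1/4}$. The vanilla weight

$$
w^0(S,i)=\frac1{L\binom{L-1}{|S|}}
$$

is the probability that a uniform order uses the edge $\{S,S+i\}$. For fixed $x$, the edges of the cube are kept independently.

We use short detours, as in routing on faulty hypercubes (Håstad et al., 1989). Each edge has $L-1$ edge-disjoint detours of length three. Call it *good* if one detour is entirely kept. An edge is bad with probability at most $e^{-\rho^3(L-1)}$. By Markov's inequality, except with probability $2Le^{-\rho^3(L-1)}$, at least half of all orders use only good edges.

On that event, fix a kept detour for each good edge. Let $\Delta_e$ be the increment of a function $g$ along the edge $e$. Averaging Cauchy–Schwarz over the orders with only good edges gives

$$
\bigl(g([L])-g(\emptyset)\bigr)^2
\le2L\sum_{e\text{ good}}w^0(e)\Delta_e^2
\le6L\sum_{e\text{ good}}w^0(e)\sum_{e'\in\mathrm{detour}(e)}\Delta_{e'}^2 .
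$$

Each $e'$ lies on the detours of at most $3L$ edges $e$. Their levels differ from that of $e'$ by at most one, so $w^0(e)\le Lw^0(e')$. Hence $R_x\le18L^3$. Averaging over $x\sim p$ and applying Markov's inequality again proves the first claim.

Now let $p$ be uniform. Let $U(z)$ be the largest probability with which a policy completes $z$ using only kept pairs. Let $b_j$ be its mean when $z$ has $j$ masked positions, so that $b_1=\rho$. We have

$$
U(z)\le\max_{i\text{ masked}}\frac1{|\mathcal V|}\sum_vU(z^{i\leftarrow v}).
$$

For fixed $i$, the summands depend on disjoint sets of pairs, so they are independent. They lie in $[0,1]$ and have mean $b_{j-1}$. Each average therefore has variance at most $b_{j-1}/|\mathcal V|$. Bounding the largest deviation by the root of the sum of squared deviations,

$$
b_j\le b_{j-1}+\sqrt{Lb_{j-1}/|\mathcal V|},
\qquad\text{so}\qquad
\sqrt{b_j}\le\sqrt{b_{j-1}}+\tfrac12\sqrt{L/|\mathcal V|}.
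$$

With $|\mathcal V|\ge L^4$, this gives $\sqrt{b_L}\le L^{-1/8}+\tfrac12L^{-1/2}$. Hence $b_L\le3L^{-1/4}$. ∎

### A.6 Proof of Proposition 6

Both constructions split the positions into groups $0$ and $1$, and every trained pair $(z,i)$ has weight one. To *finish* from a state means to train every pair met while revealing its remaining positions from left to right, for all values of the revealed tokens. In both parts, the claim about decoders follows from (5).

**(a)** Let $L=4n$, with $n$ pairs of bits in each group. Under $p_\theta$, first draw all pairs independently and uniformly from $\{01,10\}$. Then replace one uniformly chosen pair of group $1-\theta$ by $00$. The two supports are disjoint.

For $1\le j\le n+1$, a *stage-$j$ state* of a group shows exactly one bit, equal to $1$, from each of its first $j-1$ pairs. It shows nothing else. For $j\le n$, train both bits of pair $j$ at these states. Finish from the stage-$(n+1)$ states.

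A sequence from $p_\theta$ agrees with at most one state of each stage in each group. It reaches stage $n+1$ in group $\theta$ and only there. Thus $|w_x|\le2n+2n+3n\le3L$. The sequence has an order with unit weights, so $\kappa_x\ge1$ and $R_x\le L$.

Let $f$ predict a fair bit at stages $j\le n$. Each finishing state has positive probability under at most one $p_\theta$, and $f$ uses that distribution's posterior there.

Under $p_\theta$, errors occur only at the stages of group $1-\theta$. Put $m=n-j+1$. The stage-$j$ states of that group have total probability $m/n$. At each of them, the pair $00$ is uniform among the remaining $m$ pairs. Each bit of pair $j$ therefore equals $1$ with probability $(1-1/m)/2$. Its KL divergence from a fair bit is at most the $\chi^2$ divergence, which is $1/m^2$. Hence

$$
\mathcal E_{p_\theta}(f)\le\sum_{m=1}^n\frac mn\cdot\frac2{m^2}
\le\frac{2(1+\log n)}n\le\frac{8\log L}L .
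$$

**(b)** Let $L=8n$, with $n$ independent blocks $(a,b_0,b_1,r)$ in each group. The bit $a$ is always uniform. There are two kinds of block:

- In a *regular* block, $b_0=b_1=1$ and $r=a$.
- In a *decoy* block, $b_a=1$, $b_{1-a}=0$, and $r$ is an independent uniform bit.

Under $p_\theta$, group $\theta$ is regular and the other group consists of decoys. The supports are disjoint.

Call a block *passed* if it shows exactly $b_s=1$ and $r=s$, for some $s$. For either group, consider states in which its first $j-1$ blocks are passed and nothing outside its first $j$ blocks is visible. Train these predictions in block $j$:

1. Predict $a$ when the block shows nothing.
2. Predict $b_a$ when it shows only $a$.
3. Predict $r$ when it shows only one bit $b_s=1$.

Finish from every state that shows $n$ passed blocks of one group and nothing else.

A sequence agrees with at most one passed pattern per block, so $|w_x|\le2(4n+6n)\le3L$. A regular block is passed by revealing $a$, revealing $b_a$, remasking $a$ and revealing $r$. Thus $\kappa_x\ge1$ on both supports.

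Let $\theta$ be uniform, and let $f$ be the posterior of $\bar p=(p_0+p_1)/2$. By (1), the average of the two excess losses is

$$
\sum_{z,i}w(z,i)\,\bar p(z)\,I(\theta;X^i\mid z).
$$

The three listed predictions have the same posteriors in both kinds of block: a fair bit, the constant $1$ and a fair bit. They contribute zero.

By the chain rule, finishing from a state $z$ contributes at most $\bar p(z)H(\theta\mid z)$. The entropy of a bit with mean $t$ is at most $2\sqrt{t(1-t)}$, so this contribution is at most $\sqrt{p_0(z)p_1(z)}$.

Each group has $2^n$ states from which we finish. Each has probability $2^{-n}$ when the group is regular and $4^{-n}$ when it consists of decoys. The average excess loss is therefore at most

$$
2\cdot2^n\cdot8^{-n/2}=2\cdot2^{-n/2}.
$$

Each of the two excess losses is at most twice this, which is $4\cdot2^{-L/16}$. ∎
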